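\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\Ac}{\mathcal A}
\newcommand{\Bc}{\mathcal B}
\newcommand{\Ec}{\mathcal E}
\newcommand{\Kc}{\mathcal K}
\newcommand{\Lc}{\mathcal L}
\newcommand{\Mc}{\mathcal M}
\newcommand{\Oc}{\mathcal O}
\newcommand{\Rc}{\mathcal R}
\newcommand{\Vc}{\mathcal V}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{A Short Proof of Double Moment Matching at Real Points for
Hermitian Second-Order and Higher-Order Linear Dynamical Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Freund proved that his structure-preserving reduced-order models of
Hermitian special second-order and higher-order systems match $2j$ moments
when they are built from $j$ Krylov blocks. The expansion point has to be
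real, and the original and the reduced pencil have to be nonsingular at that
point. In this paper, we give a short, self-contained proof of this theorem
under the same assumptions. A change of sign reduces the two classes of
systems to one. For that class, the reduction error is a Hermitian form in
the input matrix, and its value is unchanged when the input matrix is
replaced by the residual of a Taylor polynomial. This identity is a case of
known residual formulas, and we obtain it from a single matrix relation. The
proof needs no induction, no left Krylov subspace, no skew projectors, and no
moments of the reduced-order model.
\end{abstract}

\section{Introduction}\label{sec-intro}

Model reduction seeks a small dynamical system whose input-output behavior is
close to that of a given large one. For linear systems, one measure of
closeness is the number of leading Taylor coefficients, or \emph{moments},
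that the two transfer functions share at an expansion point $s_0$. If the
projected pencil is nonsingular at $s_0$, then projection of a first-order
system onto $j$ Krylov blocks reproduces $j$ moments; see, e.g.,
\cite{VilS87,OdaCP98}.

Many applications, among them RCL circuits and mechanical structures, lead to
systems of second or higher order. Freund~\cite{Fre05a} preserves the form of
such systems by projecting their first-order formulations with block-diagonal
matrices; the SPRIM algorithm~\cite{Fre04} is an instance. His main result
\cite[Theorem~2]{Fre05a} is that $2j$ moments are then matched if the system
is Hermitian and $s_0$ is real. He attributes the case of real symmetric
second-order systems and $s_0=0$ to Su and Craig~\cite{SuC91}.

The proof in~\cite{Fre05a} first relates the Krylov vectors of the two models
by induction. It then constructs symmetrizing matrices for both models and
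both classes of systems, uses them to obtain a second family of relations for
left vectors, and combines the two families. For later treatments in more
general first-order frameworks, see \cite{LiB05,Fre08}. The shortest earlier
route that we know is to put the system in Hermitian form and to apply the
two-sided interpolation theorem of Beattie and Gugercin~\cite{BeaG09}. There,
the error is factored through two $s$-dependent skew projectors, and a left
and a right subspace condition make the two factors small.

In this paper, we prove Freund's theorem from one relation. If $P$ is the
Hermitian matrix polynomial of the system and $V$ is the projection basis,
then the reduction error is $B^HWB$, where
\[
W=P^{-1}-V(V^HPV)^{-1}V^H\qquad\mbox{satisfies}\qquad WPV=0 .
\]
Since $W$ is Hermitian for real $s$, we may subtract any matrix $PVY$ from
both copies of $B$. A Taylor polynomial $Y$ leaves two factors of order $j$,
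and the theorem follows. The projectors and the left subspace are not needed,
and all that remains of the symmetrizing matrices is Freund's change of sign
for second-order systems.

That such errors are quadratic in a residual is an old idea. It underlies the
variational treatment of perturbation theory~\cite{Eps74}, and
Grimme~\cite[Theorem~5.1]{Gri97} expressed the reduction error through the two
Petrov--Galerkin residuals. The closest work is that of Beattie, Gugercin, and
Wyatt \cite[Section~3.1]{BeaGW12}, who use the two projectors to express the
error through residuals of inexact solves. Our identity~\eqref{key} is the
Hermitian, one-sided case of their formula, and we do not claim it as new. Our
contribution is the shorter path to Freund's theorem, with no result quoted
along the way.

The paper proceeds as follows. In Section~\ref{sec-sys}, we describe the two
classes of systems and bring them to a common form. In
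Section~\ref{sec-main}, we state and prove the theorem. In
Section~\ref{sec-comp}, we record three complements, and
Section~\ref{sec-concl} contains concluding remarks.

We use the following notation. Matrices may be complex, $M^H$ is the conjugate
transpose of $M$, and $I$ is an identity matrix of suitable size. The symbol
$\Oc(\cdot)$ refers to the limit $s\to s_0$.

\section{Hermitian systems and their reduced-order models}\label{sec-sys}

In this section, we recall the setting of~\cite{Fre05a}.

\subsection{Projection of first-order systems}

The first-order system $\Ec z'-\Ac z=\Bc u$, $y=Du+\Lc z$ has the transfer
function
\[
H(s)=D+\Lc\,(s\Ec-\Ac)^{-1}\Bc .
\]
Projection with a matrix $\Vc_n$ gives the reduced-order transfer function
\[
H_n(s)=D+\Lc\Vc_n\bigl(\Vc_n^H(s\Ec-\Ac)\Vc_n\bigr)^{-1}\Vc_n^H\Bc .
\]
As in \cite[Sections 6.3 and 7]{Fre05a}, we assume that
\begin{equation}\label{reg}
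s_0\in\mathbb R,\qquad
s_0\Ec-\Ac\ \mbox{ and }\ \Vc_n^H(s_0\Ec-\Ac)\Vc_n\ \mbox{ are nonsingular.}
\end{equation}
With $\Mc:=(s_0\Ec-\Ac)^{-1}\Ec$ and $\Rc:=(s_0\Ec-\Ac)^{-1}\Bc$, we have, for
$s$ near $s_0$,
\begin{equation}\label{series}
Z(s):=(s\Ec-\Ac)^{-1}\Bc=\bigl(I+(s-s_0)\Mc\bigr)^{-1}\Rc
=\sum_{i=0}^{\infty}(s_0-s)^i\Mc^i\Rc .
\end{equation}
The columns of the first $j\ge1$ coefficients span the \emph{block-Krylov
subspace} $\Kc_n$, where $n=n(j)$ denotes its dimension. The deflation
in~\cite{Fre05a} deletes only linearly dependent columns and so gives the same
subspace. The matrix $\Vc_n$ is required to satisfy
\begin{equation}\label{incl}
\Kc_n=\range\begin{bmatrix}\Rc&\Mc\Rc&\cdots&\Mc^{j-1}\Rc\end{bmatrix}
\subseteq\range\Vc_n .
\end{equation}

\subsection{Higher-order systems}\label{ssec-high}

A \emph{Hermitian system of order} $l\ge1$ has the form
\[
P_l\,x^{(l)}+\cdots+P_1x'+P_0x=Bu,\qquad y=Du+B^Hx,
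\]
with Hermitian matrices $P_i$. We set $P(s):=\sum_{i=0}^l s^iP_i$. The
first-order formulation is given by
\[
s\Ec-\Ac=\begin{bmatrix}
sI&-I&&\\
&\ddots&\ddots&\\
&&sI&-I\\
P_0&\cdots&P_{l-2}&P_{l-1}+sP_l
\end{bmatrix},\quad
\Bc=\begin{bmatrix}0\\ \vdots\\ 0\\ B\end{bmatrix},\quad
\Lc=\begin{bmatrix}B^H&0&\cdots&0\end{bmatrix};
\]
for $l=1$, the pencil is $P(s)$ itself. The projection is
\emph{structure-preserving} if
\[
\Vc_n=\diag(V,\dots,V),\qquad\mbox{where $V^HV=I$ if $l\ge2$.}
\]
The projected system then has the same form, with $P_i$ and $B$ replaced by
$V^HP_iV$ and $V^HB$.

The first $l-1$ block rows of $(s\Ec-\Ac)Z=\Bc$ say that $Z$ has the blocks
$X,sX,\dots,s^{l-1}X$, and the last one then reads $P(s)X=B$. For $B=0$, this
shows that $s\Ec-\Ac$ is nonsingular exactly when $P(s)$ is. In general, it
shows that the top block of $Z$ is $X=P^{-1}B$. The same reasoning applies to
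the projected system, and therefore
\begin{equation}\label{HHn}
H=D+B^HP^{-1}B,\qquad H_n=D+B^HV(V^HPV)^{-1}V^HB .
\end{equation}

\subsection{Special second-order systems}\label{ssec-second}

A \emph{Hermitian special second-order system} has the form
\[
P_1x'+P_0x+P_{-1}\int_{t_0}^t x(\tau)\,d\tau=Bu,\qquad y=Du+B^Hx,
\]
where $P_{-1}=FGF^H$ or $P_{-1}=FG^{-1}F^H$, and $P_0$, $P_1$, $G$ are
Hermitian. Let $\Phi:=FG$ in the first case and $\Phi:=F$ in the second. The
first-order formulation is given by
\[
s\Ec-\Ac=\begin{bmatrix}sP_1+P_0&\Phi\\-\Phi^H&sG\end{bmatrix},\qquad
\Bc=\begin{bmatrix}B\\0\end{bmatrix},\qquad \Lc=\Bc^H .
\]
Here, the projection is \emph{structure-preserving} if $\Vc_n=\diag(V_1,V_2)$,
partitioned like the pencil. SPRIM takes for $V_1$ and $V_2$ the two block
rows of a basis matrix of $\Kc_n$, which ensures~\eqref{incl}.

These systems need no separate treatment. Multiply the second block equation,
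whose right-hand side is zero, by $-1$. This does not change $Z$, and hence it
changes neither $H$ nor $\Kc_n$. Since $\Vc_n$ is block diagonal, the only
effect on the projected system is that its second block equation is multiplied
by $-1$ as well. So $H_n$ and the conditions~\eqref{reg} are also unaffected.
The new pencil
\[
\begin{bmatrix}sP_1+P_0&\Phi\\ \Phi^H&-sG\end{bmatrix}
\]
has Hermitian coefficients. We are thus in the case $l=1$ of
Subsection~\ref{ssec-high}, with this pencil, $\Bc$, and $\Vc_n$ in the roles
of $P(s)$, $B$, and $V$.

\section{Moment matching in the Hermitian case}\label{sec-main}

In this section, we prove the theorem. The doubling of the order takes place
in the following proposition.

\begin{proposition}\label{prop}
Let $P(s)$ be a matrix polynomial with Hermitian coefficients, let $B$ and $V$
be constant matrices, and let $s_0\in\mathbb R$ be such that $P(s_0)$ and
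$V^HP(s_0)V$ are nonsingular. If
\begin{equation}\label{approx}
P(s)^{-1}B=VY(s)+\Oc\bigl((s-s_0)^j\bigr)
\end{equation}
for some matrix polynomial $Y$, then the functions~\eqref{HHn} satisfy
$H(s)-H_n(s)=\Oc\bigl((s-s_0)^{2j}\bigr)$.
\end{proposition}

\begin{proof}
For real $s$ near $s_0$, set
\[
W:=P^{-1}-V(V^HPV)^{-1}V^H\qquad\mbox{and}\qquad Q:=B-PVY .
\]
Since $WPV=V-V=0$, we have $WB=WQ$. Since $W$ is Hermitian, we also have
$B^HW=Q^HW$. Hence
\begin{equation}\label{key}
H-H_n=B^HWB=Q^HWQ .
\end{equation}
Here $W$ is bounded, and $Q=P(P^{-1}B-VY)=\Oc\bigl((s-s_0)^j\bigr)$
by~\eqref{approx}. This gives the estimate for real $s$. As $H-H_n$ is
analytic at $s_0$, its first $2j$ Taylor coefficients vanish.
\end{proof}

We can now establish the main result.

\begin{theorem}[Freund {\cite[Theorem~2]{Fre05a}}]\label{thm}
Consider a Hermitian special second-order or higher-order system, a
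structure-preserving projection $\Vc_n$, and a real expansion point $s_0$ such
that \eqref{reg} and \eqref{incl} hold. Then
\[
H_n(s)=H(s)+\Oc\bigl((s-s_0)^{2j}\bigr).
\]
\end{theorem}

\begin{proof}
By Subsection~\ref{ssec-second}, it suffices to consider the systems of
Subsection~\ref{ssec-high}. For these, \eqref{reg} says that $P(s_0)$ and
$V^HP(s_0)V$ are nonsingular. By \eqref{series} and \eqref{incl}, the first
$j$ Taylor coefficients of $Z$ have their columns in the range of
$\diag(V,\dots,V)$. So those of its top block $P^{-1}B$ have their columns in
the range of $V$. This is~\eqref{approx}, and Proposition~\ref{prop} applies.
\end{proof}

\section{Complements}\label{sec-comp}

In this section, we add three observations, none of which is used in the proof
above.

\subsection{Size of the higher-order models}

In~\cite{Fre05a}, the existence of a small matrix $V$ with~\eqref{incl} is
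taken from a separate structure theorem; see~\cite{Fre05b}. It can also be
seen directly. Let the columns of $V$ be an orthonormal basis for the top
blocks of the vectors in $\Kc_n$, so that $V$ has at most $n$ columns. Every
block of $Z$ is of the form $s^kX$, and the first $j$ Taylor coefficients of
$s^kX$ at $s_0$ are linear combinations of the first $j$ coefficients of $X$.
Their columns therefore lie in the range of $V$, which is~\eqref{incl}.

\subsection{Systems without symmetry}

The relation $WPV=0$ requires neither symmetry nor a real $s_0$. For an
arbitrary first-order system, take $P=s\Ec-\Ac$, $B=\Bc$, and $V=\Vc_n$. If
\eqref{incl} holds and the two matrices in~\eqref{reg} are nonsingular, then
\[
H-H_n=\Lc W\Bc=\Lc WQ=\Oc\bigl((s-s_0)^j\bigr).
\]
This is the projection theorem \cite[Theorem~1]{Fre05a}.

\subsection{Sharpness of the exponent}

Let $T$ be the tridiagonal matrix of size $j+1$ with zeros on the diagonal and
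ones next to it, and let $e_i$ be the $i$-th unit vector. Take $P(s)=I-sT$,
$B=e_1$, and $s_0=0$. Then $V=[\,e_1\ \cdots\ e_j\,]$ spans $\Kc_n$. The choice
$VY=\sum_{i<j}s^iT^ie_1$ gives $Q=s^jT^je_1$. Moreover,
$W(0)=e_{j+1}e_{j+1}^H$ and $e_{j+1}^HT^je_1=1$. By~\eqref{key},
\[
H(s)-H_n(s)=s^{2j}+\Oc(s^{2j+1}),
\]
and so the exponent in Theorem~\ref{thm} cannot be raised in general.

\section{Concluding remarks}\label{sec-concl}

We have derived Freund's theorem, for both of his classes of Hermitian
systems, from the relation $WPV=0$. The argument makes no definiteness
assumption, allows singular leading coefficients and any number of inputs, and
includes the point $s_0=0$. It also shows where the factor two comes from: a
Hermitian form is evaluated at a residual of order $j$.

As in~\cite{Fre05a}, the nonsingularity of the reduced pencil at $s_0$ is an
assumption, and the doubling is asserted only for real $s_0$. We have not
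addressed the question, raised there, of constructing structure-preserving
models that are optimal in the Pad\'e sense.

\end{document}
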